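\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Guarantees for Hard-Attention Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-attention lasso predicts at a query by fitting a lasso to the training
points that share a CART node with it. Craig, Chatterjee and Tibshirani showed
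that, in a sparse piecewise affine model, this procedure finds the query's
piece, recovers the local support and signs, and is risk consistent. The
difficulty is that one sample both selects the node and fits the model.

We give a short proof of their theorem from two observations. First, the gains
of all the splits add up to at most the sample variance of the response, so a
typical query passes through few wide nodes. Second, given the bounding box of
a fixed set of observations, its rescaled active features are exactly uniform,
apart from the extreme values. The proof needs no sufficient impurity decrease
condition and no relative uniform deviation bounds. It also gives risk
consistency for every neighborhood size that the theorem allows, where the
original risk bound needs an additional rate condition.
\end{abstract}

\section{Introduction}

Suppose that a response equals $|x_1-1/2|$ plus noise, with $x_1$ uniform on
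$[0,1]$, and that we also record many irrelevant features. A global linear fit
sees no signal, because the two slopes cancel. We could instead grow a
regression tree, find a node that contains the point where we want to predict,
and run the lasso in that node. If the node lies on one side of the kink, we
expect the lasso to select $x_1$ with the right sign.

Two things could go wrong. The greedy tree might use up its observations before
it moves away from the kink. And since the node was chosen by looking at the
responses, the data inside it are not an independent sample.
\citet[Theorem~8.1]{CCT} show that, with probability tending to one, neither
problem spoils the fit. We reprove their theorem in three steps:
\begin{enumerate}
\item We show that the query's node is narrow in every active feature, by
  adding up the gains of the tree and applying Markov's inequality
  (Proposition~\ref{prop:narrow}).
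\item We control the local Gram matrix by conditioning on a bounding box and
  applying Hoeffding's inequality (Proposition~\ref{prop:regular}). A standard
  lasso argument then gives the support and signs.
\item We show that the local noise average vanishes even for the smallest
  permitted neighborhoods, by counting bounding boxes
  (Proposition~\ref{prop:noise}). This covers a case of the risk statement
  that the original proof does not reach.
\end{enumerate}

Section~\ref{sec:method} recalls the procedure and Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:theory} states the theorem, and
Section~\ref{sec:discussion} comments on the argument. The complete proof is in
Appendix~\ref{app:theory}.

\section{The hard-attention lasso}
\label{sec:method}

Algorithm~\ref{alg} is the procedure analyzed by \citet{CCT}. We give the query
the index $0$, and write
\[
a_n=p\log(2en)+3\log n .
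\]

\begin{algorithm}[h]
\caption{Hard-Attention Lasso}
\label{alg}
\textbf{Input:} Training data $(X_i,Y_i)_{i=1}^n$, query $X_0\in\mathbb R^p$,
integers $1\le k,\ell\le n$, and $K,v>0$.\\
\textbf{Output:} Prediction $\widehat f(X_0)$ and slopes $\widehat\beta$.
\smallskip\hrule
\begin{enumerate}
\item \textbf{Grow the tree.} Start from $\mathbb R^p$. Split each node with
  more than $k$ training points by a rule $x_j\le t$ that most reduces the
  residual sum of squares, among the rules that leave points on both sides (if
  there are any).
\item \textbf{Find the neighborhood.} Let $A$ be the deepest node that contains
  $X_0$ and at least $\ell$ training points. Put $I=\{i\ge1:X_i\in A\}$ and
  $N=|I|$. Bars denote averages over $I$.
\item \textbf{Rescale.} Let $r_j$ be the range of $(X_{ij})_{i\in I\cup\{0\}}$.
  For $i\in I\cup\{0\}$, set $Z_{ij}=(X_{ij}-\overline X_j)/r_j\in[-1,1]$, with
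  $0/0=0$.
\item \textbf{Fit.} With $\tau=Kv\sqrt{a_n/N}$, let $\widehat\theta$ minimize
  \[
  \frac1{2N}\sum_{i\in I}(Y_i-\overline Y-Z_i^\top b)^2+\tau\|b\|_1
  \]
  over $b\in\mathbb R^p$. Return
  $\widehat f(X_0)=\overline Y+Z_0^\top\widehat\theta$ and
  $\widehat\beta_j=\widehat\theta_j/r_j$.
\end{enumerate}
\end{algorithm}

Here $\overline Y$ is the unpenalized intercept, because the columns of $Z$ sum
to zero over $I$. Ties may be broken by any measurable rule, provided that the
tree depends only on the training data.

\section{Related work}
\label{sec:related}

\subsection{The original analysis}
\citet{CCT} verify the sufficient impurity decrease condition of \citet{Chi}
and \citet{MW}. They compare empirical and population gains over rectangles of
every mass, and deduce that the variation of the signal within nodes contracts
with depth. For the local design they build brackets, prove relative bounds on
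rectangle counts, and integrate these to control covariances of truncated
features. We replace all of these steps.

We keep several of their ideas: that continuity makes each slope a function of
one coordinate, that small shallow nodes and strips around the grid have little
mass, and that the noise can be handled by a union bound given the features.
Like them, we finish with the primal--dual witness argument for the lasso
\citep{ZY,Wainwright}.

\subsection{Shrinking cells in CART}
For additive models in fixed dimension, \citet[Proposition~2]{SBV} show that
the signal varies little over the query's cell, by comparing the first few cuts
with those of a population tree. \citet{Klusowski} relates the sides of a node
to the impurity decreases along its path. Closest to our first step is
\citet{KT}, who bound each gain from below using the total variation of an
additive function, and accumulate the gains to bound the training error. We
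test against a single Haar function, and use the total gain to count wide
nodes. This is the energy increment argument familiar from regularity lemmas
\citep{FK}.

\subsection{Rectangles chosen from the data}
\citet{WW} prove uniform concentration for averages over adaptively chosen
leaves. Conditioning on the few points that define a region, so that the others
remain independent, is a standard device in geometric sampling \citep{CS}. The
term \emph{boxed set} is from \citet{Harrigan}, who compute the expected number
of such sets among uniform points by integrating over the bounding box.

\section{Theory}
\label{sec:theory}

\paragraph{Data model.}
The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $X_0$ is a further
independent copy of $X$. We have $Y=f(X)+\xi$. Given $X$, the noise has mean
zero and variance $\sigma^2$, and if $\sigma>0$ then
$\E[\exp(\theta_\xi\xi^2/\sigma^2)\mid X]\le K_\xi$ for fixed positive
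$\theta_\xi,K_\xi$. The penalty uses any $v>0$ such that
\begin{equation}\label{eq:subg}
\E[e^{t\xi}\mid X]\le e^{v^2t^2/2}\qquad\text{for all }t\in\mathbb R .
\end{equation}
By the equivalence of the usual definitions of a sub-Gaussian variable
\citep[Proposition~2.5.2]{Vershynin}, \eqref{eq:subg} holds whenever $v$ is at
least a fixed multiple of $\sigma$. The remaining assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Design.} $X$ has independent coordinates. For $j$ in a set $S$ of
  size $s\ge1$, coordinate $j$ is uniform on an interval of length $L_j>0$. The
  other coordinates may have any laws.
\item \emph{Signal.} $f$ is a continuous function of the coordinates in $S$.
  Their domain is divided into finitely many pieces, which are finite unions of
  axis-parallel rectangles. On each piece $f$ is affine, and its slope in each
  $j\in S$ has magnitude at least $\lambda_j>0$.
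\end{enumerate}
The endpoints of these rectangles define a product grid, and each open cell of
the grid lies in one piece. Let $J$ bound the number of grid intervals in each
active coordinate. Put $\lambda_*=\min_{j\in S}\lambda_jL_j$, and let
$\beta\in\mathbb R^p$ be the slope vector of the piece that contains $X_0$. The
model and the parameters $k,\ell,v$ may change with $n$.

\begin{theorem}[{\citealp[Theorem~8.1]{CCT}}]
\label{thm:main}
Fix $K\ge5$, and set $C=250K$ and $C_0=60000$. Let $s$, $J$ and
$(\Var[f(X)]+\sigma^2)/\lambda_*^2$ stay bounded as $n\to\infty$. Assume that
$p\log n$, $k$ and $\ell$ are $o(n)$, and that $\ell\ge C_0s^2a_n$. The
following hold with probability tending to one:
\begin{enumerate}
\item each $X_i$ with $i\in I$ is in the same piece as $X_0$;
\item $\supp\widehat\beta\subseteq S$ and
  $|\widehat f(X_0)-f(X_0)|\le C(s+1)v\sqrt{a_n/\ell}$;
\item if $\lambda_*\ell/n>Cv\sqrt{a_n/\ell}$, then $\supp\widehat\beta=S$ and
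  $\sgn\widehat\beta_j=\sgn\beta_j$ for all $j\in S$.
\end{enumerate}
Suppose in addition that $|f|\le M$ for a fixed $M$, and let $\widehat f^M$ be
$\widehat f$ clipped to $[-M,M]$. Then
$\E_{X_0}[\{\widehat f^M(X_0)-f(X_0)\}^2]\to0$ in probability, where the
expectation is taken with the training sample fixed.
\end{theorem}

The original statement also assumes that the slopes have magnitude at most
$R\lambda_j$ with $R$ bounded. We do not need this. Its risk assertion is
derived from a bound that contains the term $v^2a_n/\ell$
\citep[Theorem~B.3.6]{CCT}, which need not vanish under the hypotheses above.
We prove the assertion as stated, without assuming $v^2a_n/\ell\to0$.

\section{Discussion}
\label{sec:discussion}

The analysis of the tree is short because it never asks which split CART
chooses, or what that split achieves in the population. It uses only that the
empirical gain of the chosen split is at least that of one competitor.
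Moreover, only nodes of mass bounded away from zero matter, so an ordinary
uniform law of large numbers is enough.

The analysis of the local fit is short because of the range normalization in
Algorithm~\ref{alg}. The random ranges look like a nuisance, but after we
condition on them there is nothing left to approximate. The two parts of the
proof are separate: the first uses nothing about the lasso, and the second uses
nothing about CART except that its nodes are rectangles.

\appendix
\numberwithin{equation}{section}

\section{Proof of the hard-attention theorem}
\label{app:theory}

\subsection{Overview and notation}

The hypotheses of Theorem~\ref{thm:main} are in force throughout, and $n$ is
large. Section~\ref{app:guarantees} states three properties of the selected
neighborhood. Section~\ref{app:proofs} proves them and deduces the theorem.

Let $\mu$ be the law of $X$, and $\mu_n$ the empirical law of $X_1,\dots,X_n$.
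We write $X^{(j)}$ for coordinate $j$ of $X$. A \emph{rectangle} is a product
of $p$ intervals, possibly unbounded, that are open on the left and closed on
the right. Every node is a rectangle. For $j\in S$, let $w_j(B)$ be the length
of side $j$ of the rectangle $B$ within the support of $X^{(j)}$. The
\emph{width} of $B$, the local Gram matrix and the local noise score are
\[
\omega(B)=\max_{j\in S}\frac{w_j(B)}{L_j},\qquad
G=\frac1N\sum_{i\in I}Z_iZ_i^\top,\qquad
\gamma=\frac1N\sum_{i\in I}Z_i\xi_i .
\]

We use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:hoeffding} An average of $N$ independent variables in
  $[-\frac12,\frac12]$ differs from its mean by more than $t$ with probability
  at most $2e^{-2Nt^2}$ \citep{Hoeffding}.
\item\label{F:chernoff} Given $X_0,\dots,X_n$, an average of $N$ terms
  $c_i\xi_i$, with fixed distinct indices and fixed $|c_i|\le1$, exceeds $t$ in
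  magnitude with probability at most $2e^{-Nt^2/(2v^2)}$. This is Chernoff's
  bound applied to \eqref{eq:subg}.
\item\label{F:sym} For i.i.d.\ $T_i$, a countable class of integrable functions
  $\phi$, and independent random signs $\epsilon_i$,
  \[
  \E\sup_\phi\Bigl|\sum_i\{\phi(T_i)-\E\phi(T_i)\}\Bigr|
  \le2\,\E\sup_\phi\Bigl|\sum_i\epsilon_i\phi(T_i)\Bigr|
  \]
  \citep[Lemma~2.3.1]{VW}. For $m$ fixed vectors $u$ of Euclidean norm at most
  $a$, we have $\E\max_u|\sum_i\epsilon_iu_i|\le a\sqrt{2\log(2m)}$
  \citep[Section~2.5]{BLM}.
\end{enumerate}

\subsection{Guarantees for the neighborhood}
\label{app:guarantees}

\begin{proposition}[Localization]
\label{prop:narrow}
$\omega(A)\to0$ in probability.
\end{proposition}

\begin{proposition}[Local design and scores]
\label{prop:regular}
With probability at least $1-n^{-9}$,
\begin{gather}
G_{hh}\ge0.07\quad\text{and}\quad|G_{jh}|\le0.01/s
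  \qquad\text{for all }h\in S,\ j\ne h,\label{eq:gram}\\
\|\gamma\|_\infty\le\tau/2\quad\text{and}\quad|\overline\xi|\le\tau/2 .
  \label{eq:score}
\end{gather}
\end{proposition}

\begin{proposition}[Local noise average]
\label{prop:noise}
If $\sigma$ is bounded, then $\overline\xi\to0$ in probability.
\end{proposition}

The last proposition is used only for the risk. When $v^2a_n/\ell\to0$, it
already follows from \eqref{eq:score}.

\subsection{Proofs}
\label{app:proofs}

\subsubsection{Counting wide nodes}

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
Shifting and scaling $Y$ does not change which splits are best. So assume that
$\E Y=0$, $\lambda_*=1$ and $\E Y^2\le\Lambda$, with $\Lambda$ and $J$ fixed.
For a rectangle $B$ of positive mass, let
\[
c_B(j,t)=\Cov\bigl(Y,\ind\{X^{(j)}\le t\}\mid X\in B\bigr),
\]
and let $\widehat c_B(j,t)$ be the same covariance under the empirical law.

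\emph{A wide rectangle has a correlated threshold.}
Suppose two grid cells share a face normal to a coordinate other than $j$. By
continuity their affine formulas agree on that face, so they have the same
slope in $j$. Any two cells over the same grid interval of coordinate $j$ are
joined by a chain of such faces. Hence the slope in $j$ depends only on that
interval.

Choose $j$ attaining $\omega(B)$, and put $w=w_j(B)$ and $d=w/(2J)$. Side $j$
of $B$ contains an interval $(u,u+2d)$ that lies in one grid interval, with
slope $b$, say. Given $X\in B$, the coordinate $X^{(j)}$ is uniform and
independent of the others. So the conditional means of $Y$ on the two halves of
$(u,u+2d)$ differ by $bd$, and each half has conditional probability $d/w$.
Thus
\[
c_B(j,u+2d)-2c_B(j,u+d)+c_B(j,u)=\frac dw\,bd=\frac{bw}{4J^2}.
\]
Since $|b|w\ge\lambda_jL_j\,\omega(B)\ge\omega(B)$, one of these three
thresholds $t$ satisfies
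\begin{equation}\label{eq:cov}
|c_B(j,t)|\ge\frac{\omega(B)}{16J^2}.
\end{equation}

\emph{A uniform law of large numbers.}
Rectangles cut out at most $(n+1)^{2p}$ subsets of the sample, since each
nonempty one is determined by its $2p$ extreme coordinates. For $W=1$ or $W=Y$,
fact~\ref{F:sym} and Jensen's inequality give
\begin{equation}\label{eq:ulln}
\E\sup_B\Bigl|\frac1n\sum_{i=1}^nW_i\ind_B(X_i)-\E[W\ind_B(X)]\Bigr|
\le2\sqrt{\frac{2\,\E[W^2]\log\{2(n+1)^{2p}\}}n}\longrightarrow0 .
\end{equation}
(The supremum is unchanged if the endpoints are restricted to be rational.)

Fix $\rho>0$ and an integer $D\ge1$. Call $B$ \emph{wide} if $\omega(B)>\rho$,
and \emph{heavy} if $\mu(B)\ge4^{-D}$. With $B'=B\cap\{x_j\le t\}$,
\[
c_B(j,t)=\frac{\E[Y\ind_{B'}(X)]}{\mu(B)}
        -\frac{\E[Y\ind_B(X)]\,\mu(B')}{\mu(B)^2}.
\]
The numerators are bounded, and for heavy $B$ the denominators are bounded away
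from zero. By \eqref{eq:ulln}, there is therefore a training event $\mathcal E$,
of probability tending to one, on which every heavy $B$ satisfies
\[
\mu_n(B)\ge\frac{\mu(B)}2>\frac{\max(k,\ell)}n,\qquad
\sup_{j,t}|\widehat c_B(j,t)-c_B(j,t)|\le\frac\rho{32J^2}.
\]

\emph{Adding up the gains.}
The \emph{gain} of a split is its reduction in the residual sum of squares,
divided by $n$. A split is a regression on an indicator. So if $(j,t)$ sends a
fraction $q\in(0,1)$ of the points of $B$ to the left, its gain is
\[
\mu_n(B)\frac{\widehat c_B(j,t)^2}{q(1-q)}\ge4\mu_n(B)\,\widehat c_B(j,t)^2 .
\]
On $\mathcal E$, a heavy wide node $B$ has more than $k$ points. By
\eqref{eq:cov} it has a threshold with $|\widehat c_B(j,t)|\ge\rho/(32J^2)$,
which forces $0<q<1$. Hence CART splits $B$, with gain at least $\kappa\mu(B)$,
where $\kappa=\rho^2/(512J^4)$.

The gains of all the splits in the tree telescope, and their sum is at most
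$n^{-1}\sum_iY_i^2$. Let $T$ be the number of heavy wide nodes that contain
$X_0$. Since $X_0$ is independent of the training sample,
\begin{equation}\label{eq:budget}
\E[T\ind_{\mathcal E}]
=\E\Bigl[\ind_{\mathcal E}\sum_{\text{heavy wide nodes }B}\mu(B)\Bigr]
\le\frac\Lambda\kappa .
\end{equation}

Give the root depth zero. Fewer than $2^D$ nodes have depth less than $D$, so
those among them that are not heavy have total mass at most $2^{-D}$. Suppose
that $X_0$ avoids these nodes, that $\mathcal E$ holds, and that $T<D$. Follow
$X_0$ down to the first node $B$ that is not both heavy and wide. It exists
because heavy wide nodes are split. Its depth is at most $T<D$, so it is heavy,
and therefore not wide. Being heavy, it holds more than $\ell$ points, so
$A\subseteq B$ and $\omega(A)\le\rho$. By \eqref{eq:budget} and Markov's
inequality,
\[
\limsup_{n\to\infty}\Prob\{\omega(A)>\rho\}\le2^{-D}+\frac\Lambda{\kappa D}.
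\]
As $\kappa$ does not depend on $D$, we may let $D\to\infty$.
\end{proof}

\subsubsection{Conditioning on the bounding box}

In the next two proofs, $I$ ranges over the nonempty subsets of
$\{1,\dots,n\}$, and $N$, $Z$, $\tau$, $G$, $\gamma$ are computed from $I$ by
the same formulas as before. Let $B_I$ be the smallest closed axis-parallel box
that contains $X_i$ for all $i\in I\cup\{0\}$. Call $I$ \emph{boxed} if $B_I$
contains no other training point. The selected neighborhood is boxed, because
its box lies inside $A$. A boxed set is determined by its box, and each face of
the box passes through one of $X_0,\dots,X_n$. So there are at most
$(n+1)^{2p}$ boxed sets.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Fix a deterministic $I$ with $N\ge\ell$, and fix $h\in S$. Condition on the
minimum and maximum of $(X_{ih})_{i\in I\cup\{0\}}$, on the two indices that
attain them, and on every $X_{ij}$ with $j\ne h$ or $i\notin I\cup\{0\}$. This
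determines whether $I$ is boxed, and it determines $Z_{ij}$ for $j\ne h$. The
remaining values $X_{ih}$ are independent and uniform between the two extremes.

Let $U_i$ be the image of $X_{ih}$ under the increasing affine map that takes
the extremes to $\pm\frac12$. Then $Z_{ih}=U_i-\overline U$. Since the columns
of $Z$ sum to zero over $I$,
\[
G_{jh}=\frac1N\sum_{i\in I}Z_{ij}U_i\quad(j\ne h),\qquad
G_{hh}=\frac1{12}+\frac1N\sum_{i\in I}\Bigl(U_i^2-\frac1{12}\Bigr)
       -\Bigl(\frac1N\sum_{i\in I}U_i\Bigr)^2 .
\]
Each of these $p+1$ averages has conditionally independent terms in
$[-\frac12,\frac12]$, and all but at most two of the terms are centered. Its
conditional mean therefore has magnitude at most $1/N\le0.005/s$.
By~\ref{F:hoeffding}, the average exceeds $0.01/s$ in magnitude with
conditional probability at most $2e^{-N/(20000s^2)}\le2e^{-3a_n}$. If none of
the averages does so, then \eqref{eq:gram} holds for this $h$, because
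$\frac1{12}-0.01-0.01^2>0.07$.

Next condition on $X_0,\dots,X_n$, which again determines whether $I$ is boxed.
By~\ref{F:chernoff}, each of the $p+1$ averages in \eqref{eq:score} exceeds
$\tau/2$ in magnitude with conditional probability at most
$2e^{-K^2a_n/8}\le2e^{-3a_n}$. Together these bounds give
\[
\Prob\{I\text{ is boxed and violates \eqref{eq:gram} or \eqref{eq:score}}\}
\le2(s+1)(p+1)e^{-3a_n}\,\Prob\{I\text{ is boxed}\}.
\]
The sum over $I$ is at most $2(p+1)^2(n+1)^{2p}(2en)^{-3p}n^{-9}\le n^{-9}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
We first improve the count of boxed sets. Fix $I$ of size $N$ and
$\eta\in(0,1)$, and put $V=\mu(B_I)$. The expected number of boxed sets of size
$N$ is
\[
m_N=\E\Bigl[\binom nN(1-V)^{n-N}\Bigr]
\le\E\min(n^N,V^{-N})
\le n^{\eta N}\,\E\bigl[V^{-(1-\eta)N}\bigr],
\]
where we used that a binomial probability is at most one. Write each feature as
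a nondecreasing function of a uniform variable on $[0,1]$. Each side of $B_I$
then has marginal mass at least the range of the corresponding $N+1$ uniforms.
These $p$ ranges are independent, with density $N(N+1)w^{N-1}(1-w)$, so
\[
\E\bigl[V^{-(1-\eta)N}\bigr]
\le\Bigl\{N(N+1)\int_0^1w^{\eta N-1}(1-w)\,dw\Bigr\}^p
=\Bigl\{\frac{N(N+1)}{\eta N(\eta N+1)}\Bigr\}^p\le\eta^{-2p}.
\]
Take $\eta=(\log n)^{-2}$. For $N\ge\ell\ge p\log n$ we obtain
$m_N\le e^{\varepsilon_nN}$, where $\varepsilon_n=(1+4\log\log n)/\log n\to0$.

Since $\sigma$ is bounded, \eqref{eq:subg} also holds with a constant $v_0>0$
in place of $v$. Apply~\ref{F:chernoff} to every boxed set. For each $t>0$, the
selected neighborhood satisfies
\[
\Prob\{|\overline\xi|>t\}
\le\sum_{N\ge\ell}2\exp\Bigl\{-N\Bigl(\frac{t^2}{2v_0^2}-\varepsilon_n\Bigr)\Bigr\}
\longrightarrow0 .\qedhere
\]
\end{proof}

\subsubsection{The lasso step}

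\begin{lemma}
\label{lem:lasso}
Suppose $Y_i=\alpha+Z_i^\top\theta+\xi_i$ for $i\in I$, with
$\supp\theta\subseteq S$. Under \eqref{eq:gram} and \eqref{eq:score}, every
lasso solution satisfies
\[
\supp\widehat\theta\subseteq S,\qquad
\|\widehat\theta-\theta\|_\infty\le25\tau,\qquad
\|\widehat\theta-\theta\|_1\le4\|\theta\|_1 .
\]
\end{lemma}

\begin{proof}
Up to a constant, the objective is
$\Phi(b)=\frac12(b-\theta)^\top G(b-\theta)-\gamma^\top(b-\theta)+\tau\|b\|_1$.
Let $\widetilde\theta$ be any minimizer among the vectors supported in $S$. Put
$\delta=\widetilde\theta-\theta$ and $z=(\gamma-G\delta)/\tau$. Optimality
gives $|z_h|\le1$ for $h\in S$, and
$z^\top\widetilde\theta=\|\widetilde\theta\|_1$. For an $h\in S$ that maximizes
$|\delta_h|$,
\[
(0.07-0.01)\|\delta\|_\infty\le|(G\delta)_h|\le3\tau/2 .
\]
So $\|\delta\|_\infty\le25\tau$, and hence $|z_j|\le\frac12+\frac14$ for
$j\notin S$. The smooth part of $\Phi$ is convex, with gradient $-\tau z$ at
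$\widetilde\theta$. Thus for every $b$,
\[
\Phi(b)-\Phi(\widetilde\theta)\ge\tau(\|b\|_1-z^\top b)
\ge\frac\tau4\sum_{j\notin S}|b_j| .
\]
It follows that $\widehat\theta$ is supported in $S$, and we may take
$\widetilde\theta=\widehat\theta$. Finally,
$\Phi(\widehat\theta)\le\Phi(\theta)$ gives
$\|\widehat\theta\|_1\le\|\theta\|_1+\|\delta\|_1/2$. Combine this with
$\|\delta\|_1\le\|\widehat\theta\|_1+\|\theta\|_1$.
\end{proof}

\subsubsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Purity.}
For $j\in S$, let $d_j$ be the distance from $X_{0j}$ to the nearer end of its
grid interval. We have $\Prob\{d_j\le tL_j\}\le2Jt$ for all $t>0$, and
$r_j\le\omega(A)L_j$. Since $s$ and $J$ are bounded,
Proposition~\ref{prop:narrow} gives
\[
\zeta:=\sum_{j\in S}r_j/d_j\longrightarrow0\quad\text{in probability}.
\]
When $\zeta<1$, the whole neighborhood lies in the open grid cell of $X_0$.
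This proves part~1.

\emph{Support and prediction.}
From now on, work on the event that $\zeta<1$ and that \eqref{eq:gram} and
\eqref{eq:score} hold. Its probability tends to one. On it,
$f(X_i)=\alpha+Z_i^\top\theta$ for some $\alpha$ and all $i\in I\cup\{0\}$,
where $\theta_j=r_j\beta_j$. So Lemma~\ref{lem:lasso} applies, and
$\supp\widehat\beta\subseteq S$. Also $\overline Y=\alpha+\overline\xi$ and
$|Z_{0j}|\le1$, so
\begin{equation}\label{eq:error}
|\widehat f(X_0)-f(X_0)|\le|\overline\xi|+\|\widehat\theta-\theta\|_1 .
\end{equation}
The right side is at most $\tau/2+25s\tau$, and $\tau\le Kv\sqrt{a_n/\ell}$.
This proves part~2.

\emph{Signs.}
Let $j\in S$ and $t=\ell/(10n)$. If $r_j<tL_j$, then some training value of
feature $j$ has $\ell-1$ others within distance $tL_j$ to its right. This has
probability at most
\[
n\binom{n-1}{\ell-1}t^{\ell-1}
\le n\Bigl(\frac{ent}{\ell-1}\Bigr)^{\ell-1}\le ne^{1-\ell}\longrightarrow0 .
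\]
So with probability tending to one, $|\theta_j|\ge\lambda_*\ell/(10n)$ for all
$j\in S$. Under the condition of part~3 this exceeds $25\tau$, and
Lemma~\ref{lem:lasso} shows that $\widehat\theta_j$ has the sign of $\theta_j$.
This proves part~3.

\emph{Risk.}
Let $|f|\le M$. Moving $X_0$ by $\pm d_j$ in coordinate $j$ keeps it in its
closed grid cell, so $|\beta_j|d_j\le M$ and $\|\theta\|_1\le M\zeta$.
Similarly, some grid interval of coordinate $j$ has length at least $L_j/J$, so
$\lambda_*\le2JM$. Hence $\sigma$ is bounded, and Proposition~\ref{prop:noise}
applies. By Lemma~\ref{lem:lasso}, the right side of \eqref{eq:error} is at
most $|\overline\xi|+4M\zeta$. Therefore $\widehat f(X_0)-f(X_0)\to0$ in
probability.

Clipping does not increase this error, and it bounds the error by $2M$. By
bounded convergence, $\E[\{\widehat f^M(X_0)-f(X_0)\}^2]\to0$. Markov's
inequality, applied to the conditional expectation given the training sample,
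completes the proof.
\end{proof}

\subsection{Scope and limitations}

We have proved every assertion of Theorem~8.1 of \citet{CCT}, with numerical
values for $C_0$ and $C/K$. Their appendix contains refinements that the
theorem does not assert, notably a polynomial bound on the probability of an
impure neighborhood, and local bounds that hold simultaneously for all pure
queries. We do not reprove these. In particular,
Proposition~\ref{prop:narrow} states no rate. Like the original, our proof
relies on the product design and on the continuity of $f$, and it treats one
tree with hard weights.

\end{document}
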